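# Estimation and Inference for Matrix CP Factor Models with Multicollinear Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factors of a CP factor model cannot be rotated, so they cannot be normalized to be uncorrelated. We ask how much dependence among them the iterative simultaneous orthogonalization (ISO) estimator can tolerate. For matrix data, it needs only that no two factors be nearly proportional. Its local contraction factor is exactly the largest squared pairwise correlation. The factor covariance may be singular, and the number of factors may be exponential in the number of time periods. We give a polynomial-time initialization, convergence rates and feasible confidence intervals for this setting. The asymptotic variance contains a term that is missing from the central limit theorem of Chen, Han and Yu (2024). With orthonormal loadings and Gaussian white noise, the corrected variance equals the Cramér–Rao bound.

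## 1 Introduction

Factor models with a canonical polyadic (CP) structure are attractive for matrix- and tensor-valued time series because each factor is identified individually. The price is that the factors have whatever correlation the data give them. One factor may even be a linear combination of the others.

A leading estimation method for these models is ISO, developed for uncorrelated factors by Han and Zhang (2023) and Han, Yang, Zhang and Chen (2024). Chen, Han and Yu (2024), henceforth CHY, base it on the contemporary covariance and state rates and a central limit theorem for any well-conditioned factor covariance. Their proof, however, bounds the cross moments of distinct factors by a sampling error (see the bound on $\Delta_{1,1}$ in the proof of their Theorem 4.2). That step presumes uncorrelated factors.

Chang, Huang, Yao and Yu (2026) list almost uncorrelated factors among the requirements of ISO. For a fixed number of factors, they replace it by a double projection that regresses each estimated factor on all the others. Other approaches include the generalized eigenanalysis of Chang, He, Yang and Yao (2023) and the quasi-likelihood method of Ye and Yau (2026).

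In this paper, we ask what factor correlation actually does to ISO. We treat matrix data, the case used in all of CHY's numerical work. For higher-order tensors, each unwanted factor enters the projected series through a product of at least two loading errors, so the first-order effect studied here does not arise. We make three contributions.

First, we show that to first order ISO solves a separate two-regressor least squares problem for each ordered pair of factors. Its speed is therefore governed by the largest pairwise correlation, whatever the eigenvalues of the factor covariance.

Second, we remove the rank condition on the factors. With $p\times p$ observations and strong factors, we estimate $r$ factors' loadings from $T\asymp\log r$ periods, for $r$ up to order $p/\log^2p$. The rate is the one available when the factors are observed. CHY require $r=O(T)$, and the double projection requires that the other factors leave a nonzero residual.

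Finally, we derive the limiting distribution, which shows that Theorem 4.4(i) of CHY needs a correction for matrix data with correlated factors. We also show that ISO is efficient in the orthonormal Gaussian case, and that regressing out all the other factors loses precision.

Several ingredients are known. The pairwise condition is the classical one for exact CP decomposition (Leurgans, Ross and Abel, 1993), and Bhaskara et al. (2014) prove recovery under it with inverse-polynomial noise. Our initialization combines approximate commutants (Maehara and Murota, 2011), the link between commutative algebras and orthogonally decomposable tensors (Boralevi et al., 2017), and the tensor power method (Anandkumar et al., 2014). Cramér–Rao bounds for CP models, including the orthogonal case, appear in Tichavský, Phan and Koldovský (2013).

Section 2 gives the model, Section 3 the estimator and Section 4 the theory. Section 5 concludes, and the proofs are in the Appendix. We report no numerical experiments.

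### 1.1 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|W\|_c$ for the largest column norm of $W$. The $e_i$ are coordinate vectors, $\circ$ is the entrywise product and $\otimes$ is the Kronecker product. The matrix with columns $x_i$ is written $(x_i)_i$.

The matrix $(v_i\otimes e_i)_i$ has orthogonal columns, so its norm is $\|V\|_c$. The identity $(U^\top V)\circ L=(u_i\otimes e_i)_i^\top(I\otimes L)(v_i\otimes e_i)_i$ then gives Schur's inequality
$$\|(U^\top V)\circ L\|\le\|U\|_c\|V\|_c\|L\|.\tag{1}$$

## 2 Model

We observe $d_1\times d_2$ matrices
$$Y_t=\sum_{i=1}^r w_if_{it}\,a_{i1}a_{i2}^\top+E_t,\qquad t=1,\dots,T,$$
where $r\ge2$ is known and the $a_{ik}$ are unit vectors. Put $d=d_1d_2$, $d_{\max}=\max(d_1,d_2)$ and
$$A_k=(a_{ik})_i,\qquad B_k=(b_{ik})_i=A_k(A_k^\top A_k)^{-1},\qquad P_k=I-A_kB_k^\top .$$

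We condition on the factors, so they need not be stationary. Write $(w_if_{it})_{t\le T}=s_ih_i$, with $s_i>0$ and $h_i\in\mathbb R^T$ a unit vector. Define
$$H=(h_i)_i,\quad R=H^\top H=(\rho_{ij}),\quad \rho=\max_{i\ne j}|\rho_{ij}|,\quad S=\operatorname{diag}(s_i),\quad s=\min_i s_i .$$
Thus $\rho_{ij}$ is an uncentered sample correlation, and $s_i^2/T$ is the sample version of CHY's $\Theta_{ii}$. The matrix $R$ may be singular, and it is singular whenever $r>T$.

**Remark 2.1 (Identifiability).** For $i\neq j$, replace $a_{i1}$ by $a_{i1}+xa_{j1}/s_i$ and $a_{j2}$ by $a_{j2}+ya_{i2}/s_j$. The signal changes by exactly
$$(xh_{it}+yh_{jt})\,a_{j1}a_{i2}^\top .$$
If $|\rho_{ij}|=1$, this vanishes along a line of values $(x,y)$. Hence $\rho<1$ is necessary for identification.

## 3 Estimation

CHY's initialization is not suitable here, even without noise. Take $r=3$ and orthonormal loadings. Let the second-moment matrix of $(w_if_{it})_i$ have well-separated eigenvalues, with leading eigenvectors $(1/\sqrt2,1/2,1/2)$ and $(1/\sqrt2,-1/2,-1/2)$. Composite PCA selects the largest entry of each eigenvector, so it returns $a_{11}$ twice. We use the following start instead.

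**Algorithm 1 (Initialization).**

1. If $r(d+T)<d_{\max}T$, replace the $d\times T$ matrix $(\operatorname{vec}Y_t)_t$ by its best rank-$r$ approximation.
2. Let $U_1$ and $U_2$ hold the top $r$ eigenvectors of $\sum_tY_tY_t^\top$ and $\sum_tY_t^\top Y_t$. Put $C_t=U_1^\top Y_tU_2$.
3. Consider the quadratic form $\sum_t\|XC_t-C_tX'\|_F^2$ in pairs $(X,X')$ of $r\times r$ matrices. Let $\mathcal S$ be the span of its $r$ lowest eigenvectors.
4. Choose a basis $(X_j,X_j')$ of $\mathcal S$ with $\operatorname{tr}(X_iX_j)=1\{i=j\}$, and put $X(\alpha)=\sum_j\alpha_jX_j$.
5. Apply the robust tensor power method to the symmetric tensor with cubic form $\operatorname{tr}X(\alpha)^3$, obtaining $\hat q_1,\dots,\hat q_r$.
6. Let $\hat a_{i1}^{(0)}$ be $U_1$ times the top left singular vector of $X(\hat q_i)$.

The refinement is CHY's iteration, applied to the original data.

**Algorithm 2 (ISO).** Alternate between the modes, updating $\hat A_2$ at odd half-steps and $\hat A_1$ at even ones.

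1. To update $\hat A_1$, form $\hat B_2=\hat A_2(\hat A_2^\top\hat A_2)^{-1}$ and $Z_i=(Y_t\hat b_{i2})_t\in\mathbb R^{d_1\times T}$ for each $i$.
2. Let $\hat s_i$, $\hat a_{i1}$ and $\hat h_i$ be the top singular value and the top left and right singular vectors of $Z_i$.
3. To update $\hat A_2$, do the same with $Y_t^\top$ and $\hat B_1$.

Rescaling the columns of an iterate does not change the directions computed from it. To measure the error, we rescale so that $b_{ik}^\top\hat a_{ik}=1$ and set
$$\Delta_k=(\hat A_k-A_k)S,\qquad\text{so that}\qquad \sin\angle(\hat a_{ik},a_{ik})\le\|\Delta_k\|/s_i .$$
We write $\Delta^{(n)}$ for the error of the matrix produced at half-step $n$. The final unit-length estimate is $\hat a^{\rm iso}_{ik}$, signed so that $a_{ik}^\top\hat a_{ik}^{\rm iso}\ge0$.

## 4 Theory

Fix constants $\kappa\ge1$ and $0<\rho_0<1$. Below, $c$ and $C$ denote small and large positive constants depending only on these two.

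**Assumption 4.1.** The $E_t$ are independent and centered, with common covariance $\operatorname{Var}(\operatorname{vec}E_t)\succeq\kappa^{-2}I$. For every matrix $U$, $\mathbb E\exp\langle U,E_t\rangle\le\exp(\kappa^2\|U\|_F^2/2)$.

**Assumption 4.2.** $A_1$ and $A_2$ have rank $r$, with singular values in $[\kappa^{-1},\kappa]$.

**Assumption 4.3.** $\rho\le\rho_0$.

Assumption 4.1 covers the sub-Gaussian case of CHY's noise condition and allows cross-sectional dependence. Assumption 4.2 does not require near-orthogonality. Assumption 4.3 is our only restriction on the dependence among factors.

Put $\ell=1+\log r$, $\bar r=\sum_is_i^2/s^2$ and
$$N^2=d_{\max}+T,\qquad M^2=\min\{d_{\max}T,\ rN^2\},\qquad M_0^2=\min\{d_{\max}T,\ r(d+T)\}.$$
Since $d_{\max},T\ge2$, we have $N\le M\le M_0$.

**Theorem 4.1.** Suppose Assumptions 4.1–4.3 hold and $s\ge C\sqrt rM_0$. Algorithm 1 can be run in time polynomial in $d$, $T$ and $\log s$ so that, with probability at least $1-Ce^{-N^2}$ and after relabeling,
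$$\max_i\sin\angle(\hat a^{(0)}_{i1},a_{i1})\le CM_0/s,\qquad\|\Delta^{(0)}\|\le C\sqrt{\bar r}\,M_0 .$$

To describe where ISO goes from such a start, let
$$h_{i|j}=\frac{h_i-\rho_{ij}h_j}{1-\rho_{ij}^2}.$$
Then $h_{i|j}^\top z$ is the coefficient of $h_i$ when $z$ is regressed on $h_i$ and $h_j$ alone. Define $\Delta_1^*$ by
$$\Delta_1^*e_i=\sum_{t}Q_{it}E_tb_{i2},\qquad Q_{it}=h_{it}P_1+\sum_{j\ne i}h_{i|j,t}\,a_{j1}b_{j1}^\top ,\tag{2}$$
and define $\Delta_2^*$ by exchanging the modes.

**Theorem 4.2.** Suppose Assumptions 4.2 and 4.3 hold, and consider starts with $\|\Delta^{(0)}\|\le cs/\ell$.

(i) If all $E_t=0$, then $\limsup_m\|\Delta^{(2m)}\|^{1/m}\le\rho^2$. For each $i\ne j$ with $\rho_{ij}\ne0$, there are starts arbitrarily close to the truth for which
$$\|\Delta^{(2m+2)}\|/\|\Delta^{(2m)}\|\to\rho_{ij}^2 .$$

(ii) Suppose Assumption 4.1 holds and $s\ge C\ell M$. With probability at least $1-Ce^{-N^2}$, for all such starts and all $n\ge C\ell\log(s/N)$,
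$$\|\Delta^{(n)}-\Delta_k^*\|\le C\ell MN/s ,$$
where $k$ is the mode updated at half-step $n$. Consequently,
$$\max_i\ s_i\sin\angle(\hat a_{ik}^{\rm iso},a_{ik})=O_{\mathbb P}\big(\sqrt{d_k}+\ell MN/s\big).\tag{3}$$

Theorem 4.1 supplies an admissible start whenever $s\ge C\ell\sqrt{\bar r}M_0$.

**Remark 4.1.** Let $r$ be fixed and $s_i^2\asymp\lambda T$. The combined signal condition is $\lambda\gtrsim\min\{d_{\max},1+d/T\}$, and the rate is
$$\sqrt{\frac{d_k}{\lambda T}}+\frac{1+d_{\max}/T}{\lambda}.$$
This is at most CHY's ideal rate, with the smallest eigenvalue of $\Theta$ replaced by its smallest diagonal entry. For growing $r$, the iteration itself needs only $\lambda\gtrsim d_{\max}\ell^2$.

We turn to inference in mode 1; mode 2 follows by transposition. For an index $i$ and a unit vector $u$, put
$$v=(I-a_{i1}a_{i1}^\top)u,\qquad \beta_j=\frac{\rho_{ij}\,v^\top a_{j1}}{1-\rho_{ij}^2},\qquad v_t=h_{it}v-\sum_{j\ne i}\beta_j(h_{jt}-\rho_{ij}h_{it})b_{j1}.$$
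With $\Omega_i=\operatorname{Var}(E_tb_{i2})$, define
$$\sigma^2=v^\top\Omega_iv+\sum_{j,l\ne i}\beta_j\beta_l\,(\rho_{jl}-\rho_{ij}\rho_{il})\,b_{j1}^\top\Omega_ib_{l1}.\tag{4}$$

We estimate this by $\hat\sigma^2=\sum_t(\hat v_t^\top\hat z_t)^2$. Here $\hat v_t$ is the plug-in version of $v_t$ from the last update of mode 1, and $(\hat z_t)_t$ is $Z_i$ minus its best rank-one approximation. Finally, let
$$\tau=N^2/s,\qquad h_{\max}=\max_{j,t}|h_{jt}|,\qquad m_u=1+\sum_j|v^\top a_{j1}|\le1+\kappa\sqrt r .$$

**Theorem 4.3.** Suppose the conditions of Theorem 4.2(ii) hold, the start is admissible with probability tending to one, and $\liminf\|v\|>0$.

(i) If $m_u\tau\to0$ and $h_{\max}\to0$, then
$$s_i\,\sigma^{-1}u^\top(\hat a_{i1}^{\rm iso}-a_{i1})\xrightarrow{d}\mathcal N(0,1).$$

(ii) If also $m_uh_{\max}\to0$, the same holds with $\hat s_i$ and $\hat\sigma$ in place of $s_i$ and $\sigma$.

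**Remark 4.2.** The first term of (4) is the variance in CHY's Theorem 4.4(i). The second is of exact order $\sum_{j\ne i}\rho_{ij}^2(v^\top a_{j1})^2$. It is negligible for a single coordinate when $r$ is fixed and the loadings are spread over many coordinates. It need not be negligible for a portfolio contrast, or in a short mode such as ten deciles.

For example, take two equally strong i.i.d. Gaussian factor series with correlation $\varrho$, orthonormal loadings, standard Gaussian noise, $d_1=d_2=T$, $i=1$ and $u=a_{21}$. CHY's statistic then converges to $\mathcal N(0,1/(1-\varrho^2))$. At $\varrho=0.9$, a nominal 95% interval has limiting coverage of about 61%.

The next result shows that this extra variance belongs to the problem itself.

**Theorem 4.4.** Suppose $\rho<1$, the true $A_1$ and $A_2$ have orthonormal columns, and the noise entries are i.i.d. $\mathcal N(0,1)$. Treat all $w_if_{it}$ as known and the loadings as unknown unit vectors. Then the Cramér–Rao bound for $u^\top a_{i1}$ is $\sigma^2/s_i^2$, and
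$$\sigma^2=\|P_1v\|^2+\sum_{j\ne i}\frac{(v^\top a_{j1})^2}{1-\rho_{ij}^2}.\tag{5}$$

**Remark 4.3.** Double projection averages $Y_tb_{i2}$ with time weights $\xi$ satisfying $\xi^\top h_j=1\{i=j\}$. In its idealized form, with true inputs and no thresholding, the counterpart of $\sigma^2$ is
$$\|\xi\|^2v^\top\Omega_iv\ \ge\ v^\top\Omega_iv/(1-R_i^2),$$
where $R_i^2\ge\max_{j\ne i}\rho_{ij}^2$ is the squared multiple correlation of factor $i$ with the others.

For ISO, the multiplier of $v^\top\Omega_iv$ is $1$ when $A_1^\top v=0$, and $1/(1-\rho_{ij}^2)$ when $v\propto b_{j1}$. Both stay bounded when $R_i^2=1$, where no such $\xi$ exists. This comparison concerns variance only: the lagged weights of Chang et al. (2026) also remove the contemporaneous noise covariance from the moment being estimated.

**Corollary 4.1 (More factors than periods).** Suppose Assumptions 4.1 and 4.2 hold with $d_1\asymp d_2\asymp w_i\asymp p$. Let the vectors $(f_{it})_i$ be i.i.d. over $t$, with uniformly sub-Gaussian entries, $\mathbb Ef_{it}^2=1$, and $|\mathbb Ef_{it}f_{jt}|\le\varrho<1$ for $i\ne j$. There are constants $c',C'>0$ such that, if $r\ell^2\le c'p$, $C'\log r\le T\le p$ and $T\to\infty$, then Algorithms 1 and 2 give
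$$\max_{i,k}\sin\angle(\hat a_{ik}^{\rm iso},a_{ik})=O_{\mathbb P}\big((pT)^{-1/2}\big).$$
If also $\log r=o(T)$, Theorem 4.3(ii) applies whenever $m_u=O(1)$ and $\liminf\|v\|>0$.

## 5 Conclusion

For matrix data, ISO works under a quantitative form of the pairwise condition that is necessary for identification. Correlation slows the iteration and adds a computable term to the variance. Multicollinearity, even when exact, imposes no further restriction.

Two questions remain open. Our initialization needs more signal than the iteration when $r$ grows, and we do not know whether the logarithm in Theorem 4.2 is necessary.

## References

Anandkumar, A., Ge, R., Hsu, D., Kakade, S. M. and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *JMLR* 15.

Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*.

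Boralevi, A., Draisma, J., Horobeţ, E. and Robeva, E. (2017). Orthogonal and unitary tensor decomposition from an algebraic perspective. *Israel J. Math.* 222.

Chang, J., He, J., Yang, L. and Yao, Q. (2023). Modelling matrix time series via a tensor CP-decomposition. *JRSS B* 85.

Chang, J., Huang, G., Yao, Q. and Yu, L. (2026). CP-factorization for high dimensional tensor time series and double projection iterations. arXiv:2606.08560.

Chen, B., Han, Y. and Yu, Q. (2024). Estimation and inference for CP tensor factor models. arXiv:2406.17278.

Han, Y., Yang, D., Zhang, C.-H. and Chen, R. (2024). CP factor model for dynamic tensors. *JRSS B* 86.

Han, Y. and Zhang, C.-H. (2023). Tensor principal component analysis in high dimensional CP models. *IEEE Trans. Inf. Theory* 69.

Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* 14.

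Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.* 32.

Tichavský, P., Phan, A.-H. and Koldovský, Z. (2013). Cramér–Rao-induced bounds for CANDECOMP/PARAFAC tensor decomposition. *IEEE Trans. Signal Process.* 61.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

Ye, H. and Yau, C. Y. (2026). Identification problem and quasi-maximum likelihood estimation for matrix-variate CP-factor models. arXiv:2609.20910.

## Appendix A. Proofs of Main Theorems

We use three measures of the noise:
$$\nu=\sup_{\|x\|=\|y\|=\|z\|=1}\sum_tz_t\,x^\top E_ty,\qquad \mu^2=\max\Big\{\Big\|\sum_tE_tE_t^\top\Big\|,\Big\|\sum_tE_t^\top E_t\Big\|\Big\},\qquad\bar\mu=\min\{\mu,\sqrt r\nu\}.$$
Every error $\Delta_k$ lies in the space $\mathcal D_k$ of matrices $\Delta$ for which $B_k^\top\Delta$ has zero diagonal. Define $\mathcal L:\mathcal D_2\to\mathcal D_1$ and $\Xi_1\in\mathcal D_1$ by
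$$\mathcal L\Delta_2=-A_1\{R\circ(\Delta_2^\top B_2)\},\qquad \Xi_1e_i=(I-a_{i1}b_{i1}^\top)\sum_th_{it}E_tb_{i2}.$$
Exchanging the modes defines $\mathcal L:\mathcal D_1\to\mathcal D_2$ and $\Xi_2$. The lemmas used below are in Appendix B.

### Proof of Theorem 4.1

Work on the event of Lemma B.1 and put $\epsilon=M_0/s$, so that $r\epsilon^2$ is small.

If Step 1 truncates the data, the resulting error matrix has rank at most $2r$ and norm at most $2\|(\operatorname{vec}E_t)_t\|$. Its Frobenius norm is therefore at most $C\sqrt{r(d+T)}$. In either case, the errors of the data entering Step 2 satisfy $\mu\le CM_0$.

*Compression.* Let $D_t=\operatorname{diag}(s_ih_{it})$. The signal part of $(Y_1,\dots,Y_T)$ is $A_1K$, where
$$KK^\top=\sum_tD_tA_2^\top A_2D_t\succeq\kappa^{-2}s^2I.$$
Since $\|(I-U_1U_1^\top)A_1K\|\le2\mu$, we obtain $\|(I-U_1U_1^\top)A_1\|\le C\epsilon$. The same holds in mode 2. Hence $\bar A_k=U_k^\top A_k$ has singular values in $[1/(2\kappa),\kappa]$.

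*The space $\mathcal S$.* Let $\mathcal K(X,X')=(XC_t-C_tX')_t$, and let $\mathcal K_0$ be the same map with $\bar A_1D_t\bar A_2^\top$ in place of $C_t$. With Frobenius norms on both sides, $\|\mathcal K-\mathcal K_0\|\le2\mu$.

Write $X=\bar A_1\bar X\bar A_1^{-1}$ and $X'=\bar A_2^{-\top}\bar X'\bar A_2^\top$. Then
$$\begin{aligned}\|\mathcal K_0(X,X')\|_F^2&\ge c\sum_{i,j}\|s_j\bar X_{ij}h_j-s_i\bar X'_{ij}h_i\|^2\\&\ge cs^2\Big\{(1-\rho)\sum_{i\ne j}\big(\bar X_{ij}^2+\bar X_{ij}'^2\big)+\sum_i(\bar X_{ii}-\bar X'_{ii})^2\Big\}.\end{aligned}\tag{6}$$
The map $\mathcal K_0$ vanishes on the $r$-dimensional space where $\bar X=\bar X'$ is diagonal. By the min-max principle, $\mathcal K$ has norm at most $2\mu$ on $\mathcal S$. So $\mathcal K_0$ has norm at most $4\mu$ there.

For $(X,X')\in\mathcal S$, write $\bar X=\operatorname{diag}(x)+X^\circ$, where $X^\circ$ has zero diagonal. By (6),
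$$\|X^\circ\|_F+\|\bar X'-\operatorname{diag}(x)\|_F\le C\epsilon\|(X,X')\|_F.$$
As $\epsilon$ is small, this gives $\|(X,X')\|_F\le C\|x\|$ and $\|X^\circ\|_F\le C\epsilon\|x\|$. In particular, $(X,X')\mapsto x$ is an isomorphism from $\mathcal S$ to $\mathbb R^r$.

*The cubic form.* Terms linear in $X^\circ$ have zero trace, so
$$|\operatorname{tr}X^2-\|x\|^2|\le C\epsilon^2\|x\|^2,\qquad\Big|\operatorname{tr}X^3-\sum_ix_i^3\Big|\le C\epsilon^2\|x\|^3 .$$
The first bound shows that the basis in Step 4 exists. It also shows that the map $\alpha\mapsto x$ is within $C\epsilon^2$ of an orthogonal matrix, whose rows we call $q_i^\top$. The second bound then gives
$$\Big|\operatorname{tr}X(\alpha)^3-\sum_i(q_i^\top\alpha)^3\Big|\le C\epsilon^2\|\alpha\|^3.$$

Since $r\epsilon^2$ is small, Lemma B.4(ii) with $\delta=e^{-N^2}$ yields $\|\hat q_i-q_i\|\le C\epsilon^2$. Therefore
$$\|X(\hat q_i)-\bar A_1e_ie_i^\top\bar A_1^{-1}\|\le C\epsilon.$$
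The rank-one matrix here has norm at least one, and its range is spanned by $U_1^\top a_{i1}$. Lemma B.4(i) and the compression bound prove the first claim. After rescaling, $\|\Delta^{(0)}e_i\|\le C\epsilon s_i$, and summing squares proves the second. ∎

### Proof of Theorem 4.2

*Part (ii).* We first solve the linear system
$$\Delta_1=\mathcal L\Delta_2+\Xi_1,\qquad\Delta_2=\mathcal L\Delta_1+\Xi_2.\tag{7}$$
Projecting gives $P_k\Delta_k=P_k\Xi_k$. For $i\ne j$, let $x=b_{j1}^\top\Delta_1e_i$, $y=b_{i2}^\top\Delta_2e_j$ and $\varepsilon_{ji}=(b_{j1}^\top E_tb_{i2})_{t\le T}$. The remaining equations are
$$x+\rho_{ij}y=h_i^\top\varepsilon_{ji},\qquad\rho_{ij}x+y=h_j^\top\varepsilon_{ji}.$$
These are the normal equations of a regression on $h_i$ and $h_j$. Thus $x=h_{i|j}^\top\varepsilon_{ji}$ and $y=h_{j|i}^\top\varepsilon_{ji}$, so (2) solves (7).

Work on the event of Lemma B.1, where $\nu+\|\Delta_k^*\|\le CN$ and $\bar\mu\le CM$. Let $\Gamma^{(n)}=\Delta^{(n)}-\Delta_k^*$ and $g_n=\|\Gamma^{(n)}\|_*$, in the norm of Lemma B.3. While $g_n\le cs$, Lemma B.2 and (7) give
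$$\Gamma^{(n+1)}=\mathcal L\Gamma^{(n)}+\Psi^{(n)}.\tag{8}$$
With $c_0=(1-\rho_0)/2$, Lemmas B.2 and B.3 therefore imply
$$g_{n+1}\le(1-2c_0/\ell)g_n+C_1(g_n+M)(g_n+N)/s .$$

Choose $c_1$ small, and then the constant in $s\ge C\ell M$ large, so that $g_n\le c_1s/\ell$ implies $C_1(g_n+2M)/s\le c_0/\ell$. For such $g_n$,
$$g_{n+1}\le(1-c_0/\ell)g_n+C_1MN/s.$$
The constants in the theorem can be chosen so that $g_0\le c_1s/\ell$ and $C_1\ell MN/(c_0s)\le N\le c_1s/\ell$. By induction, $g_n\le c_1s/\ell$ for all $n$, and
$$g_n\le e^{-c_0n/\ell}g_0+C_1\ell MN/(c_0s).$$
The first term is at most $N^2/s$ once $n\ge C\ell\log(s/N)$. This proves the expansion, and (3) follows from $\|\Delta_k^*\|=O_{\mathbb P}(\sqrt{d_k})$.

*Part (i).* Without noise, the same recursion holds with $M$, $N$ and $\Delta_k^*$ replaced by zero, so $\Delta^{(n)}\to0$. For $\rho'>\rho$, consider the norm $\sup_{m\ge0}\rho'^{-m}\|\mathcal L^m\Delta\|$, which is finite by (11). In this norm $\mathcal L$ contracts by $\rho'$, and the remainder in (8) is quadratic. Each half-step therefore contracts by $\rho'+o(1)$. Letting $\rho'\downarrow\rho$ gives the upper bound.

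Now start from $\hat a_{i1}=a_{i1}+xa_{j1}/s_i$, with all other columns exact. Then $\hat b_{j1}=b_{j1}-xb_{i1}/s_i$, and the other dual vectors are exact. The next iterate is therefore exact except for $\hat a_{j2}$, which has the form $a_{j2}+ya_{i2}/s_j$. Lemma B.2 gives $y=-\rho_{ij}x+O(x^2/s)$.

By symmetry, the following iterate has the original form, with $x$ replaced by $\rho_{ij}^2x+O(x^2/s)$. Any small $x\ne0$ gives the stated limit. ∎

### Proof of Theorem 4.3

Since $h_{\max}\ge T^{-1/2}$, we have $T\to\infty$. The event used in the preceding proof thus has probability tending to one, and we work on it.

*Part (i).* After $C\ell\log(s/N)$ half-steps, $\|\Delta^{(n)}\|\le CN$. Lemma B.2 then gives $\|\Psi^{(n)}\|_c\le C\tau$.

Let $\zeta_n$ be the largest absolute entry of $B_k^\top\Gamma^{(n)}$. By (8), $\zeta_{n+1}\le\rho_0\zeta_n+C\tau$. After a further $C\log(s/N)$ half-steps, which we absorb into the constant in the iteration count,
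$$\zeta_n\le C\tau.\tag{9}$$
Applying (8) once more gives $|v^\top(\Delta_1-\Delta_1^*)e_i|\le Cm_u\tau$.

Normalizing $a_{i1}+\Delta_1e_i/s_i$ to unit length yields
$$s_iu^\top(\hat a_{i1}^{\rm iso}-a_{i1})=v^\top\Delta_1e_i+O(\tau).$$
Moreover,
$$v=P_1v+\sum_{j\ne i}(v^\top a_{j1})b_{j1},\qquad h_{i|j}=h_i-\frac{\rho_{ij}}{1-\rho_{ij}^2}(h_j-\rho_{ij}h_i),$$
so $Q_{it}^\top v=v_t$. Therefore
$$s_iu^\top(\hat a_{i1}^{\rm iso}-a_{i1})=\sum_tv_t^\top E_tb_{i2}+O(m_u\tau).$$

The sum has variance $\sum_tv_t^\top\Omega_iv_t$. This equals (4), because $h_i$ is orthogonal to each $h_j-\rho_{ij}h_i$. Since $\Omega_i$ and $B_1^\top B_1$ have eigenvalues in $[c,C]$, the second term of (4) is of exact order $\sum_j\beta_j^2(1-\rho_{ij}^2)$. In particular, $\sigma^2\ge c\|v\|^2$.

Finally, $\|\beta\|\le C$ implies $\sum_t\|v_t\|^2\le C$ and $\max_t\|v_t\|\le Ch_{\max}$. Hence
$$\sum_t\mathbb E(v_t^\top E_tb_{i2})^4\le Ch_{\max}^2\to0,\tag{10}$$
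and Lyapunov's theorem applies.

*Part (ii).* Put $\eta=N/s$. The statistic $\hat\sigma$ does not depend on the signs of the singular vectors. Passing between unit-length and rescaled loadings multiplies $Z_i$ by $1+O(\eta)$. We may therefore use (12), with $\|G_i\|\le CN$. It gives $\hat s_i/s_i=1+O(\eta)$.

Each of $\|\hat A_1-A_1\|$, $\|\hat B_1-B_1\|$ and $\|\hat H-H\|_c$ is $O(\eta)$. Hence $\|\hat\beta-\beta\|=O(\eta)$ and $\|(\hat v_t-v_t)_t\|_F=O(\eta)$. Also $\|(\hat z_t)_t\|\le\|G_i\|\le CN$. Replacing $\hat v_t$ by $v_t$ thus changes $\hat\sigma$ by $O(\tau)$.

By Lemma B.4(i), with $\hat a_{i1}$ of unit length,
$$(\hat z_t)_t=(I-\hat a_{i1}\hat a_{i1}^\top)Z_i(I-\hat h_i\hat h_i^\top)=(I-a_{i1}a_{i1}^\top)G_i(I-h_ih_i^\top)+O(\tau)$$
in spectral norm. Replacing $\hat b_{i2}$ by $b_{i2}$ in $G_i$ costs another $O(\tau)$.

Let $y=\Delta_2^\top b_{i2}$ and $\bar\varepsilon=\sum_th_{it}E_tb_{i2}$. We have $v_t^\top a_{i1}=0$ and $v_t^\top a_{j1}=h_{i|j,t}v^\top a_{j1}$ for $j\ne i$. Therefore
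$$v_t^\top\hat z_t=v_t^\top E_tb_{i2}-h_{it}v_t^\top\bar\varepsilon-\sum_{j\ne i}y_j(v^\top a_{j1})h_{i|j,t}(h_{jt}-\rho_{ij}h_{it})+O(\tau\|v_t\|).$$

View each term as a vector indexed by $t$. The second has expected squared norm at most $Ch_{\max}^2$. By (9), $y_j=h_{j|i}^\top\varepsilon_{ji}+O(\tau)$, and $\mathbb E|h_{j|i}^\top\varepsilon_{ji}|\le C$. So the third has norm $O_{\mathbb P}(m_uh_{\max})$. The squared norm of the first has mean $\sigma^2$ and, by (10), vanishing variance. Thus $\hat\sigma/\sigma\to1$ in probability. ∎

### Proof of Theorem 4.4

Here $B_k=A_k$, so the tangent directions to the unit-length constraints are $\Delta_kS^{-1}$ with $\Delta_k\in\mathcal D_k$. Along them, the mean of $Y_t$ has derivative
$$\Delta_1\operatorname{diag}(h_{1t},\dots,h_{rt})A_2^\top+A_1\operatorname{diag}(h_{1t},\dots,h_{rt})\Delta_2^\top.$$
Put $x_{ji}=a_{j1}^\top\Delta_1e_i$ and $y_{ij}=a_{i2}^\top\Delta_2e_j$. Summing squared Frobenius norms over $t$ gives the information form
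$$\|P_1\Delta_1\|_F^2+\|P_2\Delta_2\|_F^2+\sum_{i\ne j}\big(x_{ji}^2+2\rho_{ij}x_{ji}y_{ij}+y_{ij}^2\big).$$
The derivative of $s_iu^\top a_{i1}$ is $v^\top P_1\Delta_1e_i+\sum_{j\ne i}(v^\top a_{j1})x_{ji}$. Inverting the $2\times2$ blocks gives the right side of (5). Since $\Omega_i=I$, formula (4) reduces to the same expression. ∎

### Proof of Corollary 4.1

Fix a small $\delta>0$. By Bernstein's inequality, all sample second moments of the factors are within $\delta$ of their means with probability at least $1-2r^2e^{-c''T}$, for some $c''>0$. This tends to one when $C'$ is large.

On that event, $\rho\le(\varrho+\delta)/(1-\delta)<1$, $s_i\asymp p\sqrt T$ and $\bar r\asymp r$. Also $N\asymp\sqrt p$ and $M\le M_0\lesssim\sqrt{pT}$. Hence $s\ge C\ell\sqrt{\bar r}M_0$ for small $c'$, and $\ell MN/s\lesssim\ell\lesssim\sqrt p$. The rate follows from (3).

For inference, $\tau\asymp T^{-1/2}$ and $h_{\max}=O_{\mathbb P}(\sqrt{\log(rT)/T})$, and both tend to zero. ∎

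## Appendix B. Technical Lemmas

**Lemma B.1.** Under Assumptions 4.1–4.3, with probability at least $1-Ce^{-N^2}$,
$$\nu+\|\Delta_1^*\|+\|\Delta_2^*\|\le CN,\qquad\mu\le C\sqrt{d_{\max}T},\qquad\|(\operatorname{vec}E_t)_t\|\le C\sqrt{d+T}.$$
Moreover, $\|\Delta_k^*\|=O_{\mathbb P}(\sqrt{d_k})$.

*Proof.* Consider a multilinear form in at most three unit vectors of total dimension $D$. Its supremum is at most twice its maximum over a product of $1/6$-nets, which can be chosen with at most $13^D$ points.

Suppose each value of the form equals $\sum_t\langle U_t,E_t\rangle$ with $\sum_t\|U_t\|_F^2\le C$. A union bound then shows that the supremum is at most $C\sqrt{D+x}$ with probability at least $1-e^{-x}$. This applies directly to $\nu$, to both norms defining $\mu$, and to $\|(\operatorname{vec}E_t)_t\|$.

For $u^\top\Delta_1^*z$, we have $U_t=(z_iQ_{it}^\top u)_iB_2^\top$. Also
$$\sum_t\|Q_{it}^\top u\|^2\le1+\kappa^2\sum_{j\ne i}\frac{(u^\top a_{j1})^2}{1-\rho_{ij}^2}\le C.$$
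The argument therefore applies with $D=d_1+r\le2d_1$, and similarly in mode 2. Take $x=N^2$ for the first claim and $x$ fixed for the second. ∎

**Lemma B.2 (One half-step).** Suppose Assumption 4.2 holds and $\eta:=(\|\Delta_2\|+\nu)/s\le c$. Then the update of mode 1 is well defined, and
$$\Delta_1=\mathcal L\Delta_2+\Xi_1+\Psi,\qquad\|\Psi\|\le C\eta(\|\Delta_2\|+\bar\mu),\qquad\|\Psi\|_c\le C\eta(\|\Delta_2\|+\nu).$$
The same holds with the modes exchanged.

*Proof.* Since $\|\hat A_2-A_2\|\le\eta$, we have $\|\hat B_2-B_2\|\le C\eta$. Put $L=\Delta_2^\top\hat B_2$. From $\hat A_2^\top\hat B_2=I$ we get $SA_2^\top\hat B_2=S-L$. Hence, exactly,
$$Z_i=s_ia_{i1}h_i^\top+G_i,\qquad G_i=-A_1\operatorname{diag}(Le_i)H^\top+(E_t\hat b_{i2})_t.\tag{12}$$
Because $\|\operatorname{diag}(Le_i)H^\top\|_F=\|Le_i\|$, we have $\|G_i\|\le C\eta s$. Lemma B.4(i) gives $\|\hat H-H\|_c\le C\eta$.

The rescaled update is $Z_i\hat h_i/(b_{i1}^\top Z_i\hat h_i)$. Therefore
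$$\Delta_1e_i=\theta_i(I-a_{i1}b_{i1}^\top)G_i\hat h_i,\qquad\theta_i=s_i/(b_{i1}^\top Z_i\hat h_i)=1+O(\eta).$$
Let $\Pi$ multiply the $i$th column of a matrix by $I-a_{i1}b_{i1}^\top$. That is, $\Pi W$ is $W$ minus $A_1$ times the diagonal part of $B_1^\top W$. So $\Pi$ has norm at most $1+\kappa^2$ for both $\|\cdot\|$ and $\|\cdot\|_c$.

For matrices $U=(u_i)_i$ and $V=(v_i)_i$, define $\mathcal E[U,V]=(\sum_tv_{it}E_tu_i)_i$. This equals $(E_1,\dots,E_T)(I\otimes U)(v_i\otimes e_i)_i$, and its $i$th column has norm at most $\nu\|u_i\|\|v_i\|$. Thus
$$\|\mathcal E[U,V]\|\le\bar\mu\|U\|\|V\|_c,\qquad\|\mathcal E[U,V]\|_c\le\nu\|U\|\|V\|_c.\tag{13}$$

We now have $\Delta_1=(\Pi W)\operatorname{diag}(\theta_i)$ and $\mathcal L\Delta_2+\Xi_1=\Pi W_0$, where
$$W=-A_1\{(H^\top\hat H)\circ L\}+\mathcal E[\hat B_2,\hat H],\qquad W_0=\mathcal L\Delta_2+\mathcal E[B_2,H].$$
Their difference is
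$$\begin{aligned}W-W_0={}&-A_1\{(H^\top(\hat H-H))\circ L\}-A_1\{R\circ(\Delta_2^\top(\hat B_2-B_2))\}\\&+\mathcal E[\hat B_2-B_2,\hat H]+\mathcal E[B_2,\hat H-H].\end{aligned}$$
By (1) and (13),
$$\|W\|\le C(\|\Delta_2\|+\bar\mu),\qquad\|W-W_0\|\le C\eta(\|\Delta_2\|+\bar\mu).$$
The same bounds hold for $\|\cdot\|_c$ with $\nu$ in place of $\bar\mu$. The claim follows from $\Psi=(\Pi W)\operatorname{diag}(\theta_i-1)+\Pi(W-W_0)$. ∎

**Lemma B.3.** Under Assumptions 4.2 and 4.3, there are norms $\|\cdot\|_*$ on $\mathcal D_1$ and $\mathcal D_2$ such that
$$\|\Delta\|\le\|\Delta\|_*\le2\kappa^2\|\Delta\|,\qquad\|\mathcal L\Delta\|_*\le\{1-(1-\rho_0)/\ell\}\|\Delta\|_* .$$

*Proof.* For $m\ge1$, we have $\mathcal L^m\Delta=\pm A_{k'}(R^{\circ m}\circ X)$. Here $k'$ is the mode reached, $R^{\circ m}$ is the entrywise power, and $X$ is $B_k^\top\Delta$ or its transpose.

By (1), $\|R^{\circ m}\circ X\|\le\|X\|$. Since $X$ has zero diagonal, also $\|R^{\circ m}\circ X\|_F\le\rho^m\sqrt r\|X\|$. Hence
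$$\|\mathcal L^m\Delta\|\le\kappa^2\min\{1,\sqrt r\rho^m\}\|\Delta\|.\tag{11}$$
Let $q=\rho_0^{1/\ell}$, which is at most $1-(1-\rho_0)/\ell$. Then
$$\min\{1,\sqrt r\rho^m\}\le(\sqrt r\rho_0^m)^{1/\ell}\le2q^m.$$
The norm $\|\Delta\|_*=\sup_{m\ge0}q^{-m}\|\mathcal L^m\Delta\|$ has the required properties. ∎

**Lemma B.4.**

(i) (Wedin, 1972.) Let $a,h$ be unit vectors, $\omega>0$ and $\|G\|\le\omega/4$. The top singular value of $\omega ah^\top+G$ is simple. Its singular vectors, suitably signed, are within $C\|G\|/\omega$ of $a$ and $h$.

(ii) (Anandkumar et al., 2014, Theorem 5.1.) Let $q_1,\dots,q_r$ be an orthonormal basis of $\mathbb R^r$. Suppose the cubic form of a symmetric tensor differs from $\sum_i(q_i^\top\alpha)^3$ by at most $\epsilon'\le c/r$ on the unit sphere. Run the robust tensor power method with $\operatorname{poly}(r)\log(1/\delta)$ restarts and $C(\log r+\log\log(1/\epsilon'))$ iterations. With probability at least $1-\delta$, it returns vectors satisfying $\|\hat q_i-q_i\|\le8\epsilon'$ for all $i$, after relabeling.
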